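# Laps, Figure Eights, and the Limits of Learning Head-Direction Cells with Slow Feature Analysis under Restricted Head Movement

Claude

*Autonomous unpublished manuscript*

In the model of Franzius, Sprekeler, and Wiskott (2007), Slow Feature Analysis (SFA) learns head-direction cells when the head turns slowly relative to the movement of the body. We determine how slowly the head can turn in a convex room if it must point within an angle α < 90° of the direction of travel. The greatest distance per full turn is given by an explicit formula, and it is approached by zigzagging along a lap or a figure eight. This extends the DNA inequality for plane curves, which is the case α = 0. In a rectangle the best route changes exactly when α passes one of the angles between the diagonal and the walls. We then bound what SFA can learn with an unrestricted function space. If head direction is uniformly distributed and independent of position, and the slowest features are exactly its first n harmonics, then the correlation between velocity and head direction is at most 2/(πn) in any room. For rectangular rooms with homogeneous statistics and 45° < α ≤ 90°, a construction gives the exact asymptotic constant.

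## 1 Introduction

An animal that moves through an enclosure has to turn, and every turn changes what it sees. Head-direction cells signal the orientation of the head and are largely insensitive to position (Taube et al., 1990). Franzius et al. (2007) showed that such cells can emerge from visual input by Slow Feature Analysis (Wiskott and Sejnowski, 2002) followed by linear sparse coding. When rotation is slow compared to translation, the slowest features are the Fourier harmonics of head direction. One harmonic permits only cosine tuning, so several are needed for narrow tuning curves. Their simulations use eight SFA outputs, which corresponds to four harmonics.

Their closed-form solution for the open field treats head direction and body movement as independent. They also simulate a more realistic *restricted head movement* paradigm, in which the head stays within 90° of the direction of travel. For this paradigm they estimate that the rat covers at most about one perimeter of the room per full turn. They infer that the relative rotational speed is bounded below, and they introduce *learning rate adaptation* (LRA), which suppresses learning during quick turns.

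We make this limit precise and find out how far it can be pushed.

1. We determine the greatest distance per full turn for every convex room and every permitted angle α < 90° between head and movement (Theorems 1, 2, and 4). The perimeter estimate is exact for α = 0, as is known in geometry (Lagarias and Richardson, 1997). Unless the room has constant width, following the walls ceases to be optimal beyond a critical angle.
2. We show that forward movement limits the number of harmonics that SFA extracts before any other feature (Theorem 3). This holds in every bounded room, provided that head direction is uniform and independent of position.
3. In rectangular rooms with 45° < α ≤ 90°, we construct restricted movements that have exactly the homogeneous statistics assumed by Franzius et al., at any relative rotational speed (Theorem 5). They yield any number of harmonics without LRA, and they attain asymptotically the largest possible correlation between velocity and head direction.

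Sections 2 and 3 describe the learning task and the movements. Section 4 states the general theorems, and section 5 treats the open field and the linear track. Technical sections are marked by a *, and all proofs are in the appendix.

## 2 Slow Feature Analysis

The configuration of the animal is $\mathbf s=(\mathbf r,\phi)$, where $\mathbf r$ is its position in a bounded planar room $\Omega$ and $\phi$ is its head direction. Following Franzius et al., we assume that views and configurations determine each other, so that features can be treated as functions of $\mathbf s$. Brackets $\langle\cdot\rangle$ denote long-time averages.

**Optimization problem:** *For $j=1,2,\dots$ in turn, find a smooth function $g_j(\mathbf s)$ that minimizes $\Delta(g_j):=\langle\dot g_j^2\rangle$ subject to*

$$\langle g_j\rangle=0,\qquad \langle g_j^2\rangle=1,\qquad \langle g_ig_j\rangle=0\quad(i<j).$$

We say that SFA yields a *head-direction code of order $n\ge1$* if the pairs $\sqrt2\cos k\phi,\ \sqrt2\sin k\phi$ for $k=1,\dots,n$ form a solution for the first $2n$ features. Each pair may have its own phase shift.

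## 3 Environments and movement patterns

### Restricted head movement

Write $\mathbf e(\phi)=(\cos\phi,\sin\phi)$ and $\mathbf e^\perp(\phi)=\mathbf e(\phi+\pi/2)$. A *path* is a locally Lipschitz function $(\mathbf r(t),\phi(t))$ with values in $\Omega\times\mathbb R$. It is *admissible* with *slack* $\alpha\in[0,\pi/2]$ if

$$\dot{\mathbf r}\cdot\mathbf e(\phi)\ge|\dot{\mathbf r}|\cos\alpha$$

almost everywhere. Turning on the spot is allowed. Throughout, $\beta:=\pi/2-\alpha$.

The length, total rotation, and *advance* of a finite path are

$$L=\int|\dot{\mathbf r}|\,dt,\qquad \Theta=\int|\dot\phi|\,dt,\qquad A=\int\dot{\mathbf r}\cdot\mathbf e(\phi)\,dt .$$

Admissible paths satisfy $L\cos\alpha\le A$. A path is *closed* if it returns to its initial configuration, with $\phi$ taken modulo $2\pi$. The *greatest distance per full turn* is

$$\ell(\alpha):=\sup 2\pi L/\Theta,$$

taken over closed admissible paths with $\Theta>0$. At $\alpha=\pi/2$ it is infinite, because the animal can step sideways to and fro without turning.

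### Movement statistics

A *movement* is an infinite path for which the averages $\langle f\rangle$, $\langle f\dot s_i\rangle$, and $\langle f\dot s_i\dot s_j\rangle$ exist for all continuous $f(\mathbf s)$, as do $\langle|\dot{\mathbf r}|\rangle$ and $\langle|\dot\phi|\rangle$. We put

$$v^2=\tfrac12\langle|\dot{\mathbf r}|^2\rangle,\qquad \omega^2=\langle\dot\phi^2\rangle,\qquad F=\langle\dot{\mathbf r}\cdot\mathbf e(\phi)\rangle,\qquad v_\perp^2=\langle(\dot{\mathbf r}\cdot\mathbf e^\perp(\phi))^2\rangle,$$

and assume $v>0$. Thus $F$ is the mean forward speed and $v_\perp$ is the root mean square sideways speed. The correlation coefficient between velocity and head direction is

$$\chi:=F/\langle|\dot{\mathbf r}|^2\rangle^{1/2}.$$

A movement is *balanced* if, under the time average, $\phi$ is uniform and independent of $\mathbf r$. It is *homogeneous* if $\mathbf s$ is uniform and the matrix of second moments of $\dot{\mathbf s}$ given $\mathbf s$ is everywhere $\operatorname{diag}(v^2,v^2,\omega^2)$. The latter is the assumption of Franzius et al. (2007, section 5.1.1). In a rectangle with sides $L_x\ge L_y$, their relative rotational speed is $v_{rel}=\omega L_x/(2\pi v)$.

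## 4 Theoretical methods

### 4.1 The greatest distance per full turn*

Let $\Omega$ be compact and convex with nonempty interior, perimeter $P$, and diameter $d$. Let $\rho(\theta)$ be the length of its longest chord in direction $\theta$. For $0\le\theta_2-\theta_1\le\pi$, define

$$I(\theta_1,\theta_2)=\int_{\theta_1-\beta}^{\theta_2+\beta}\ \max_{\theta_1\le\theta\le\theta_2}\rho(\theta)\cos(u-\theta)\,du, \tag{1}$$

and put

$$M=\max\left\{\frac P\pi,\ \max_{0\le\theta_2-\theta_1\le\pi}\frac{I(\theta_1,\theta_2)}{\theta_2-\theta_1+2\beta}\right\}. \tag{2}$$

Both terms are values of $2A/\Theta$ for particular routes. The first belongs to a lap along the walls. The second belongs to a *figure eight*, in which the animal follows a stretch of wall while turning left, crosses the room, follows the opposite wall while turning right, and crosses back. A figure eight profits from slack, because the head can stop short of the direction of travel on both crossings. No other route does better.

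**Theorem 1** *In a convex room with slack $\alpha<\pi/2$, every closed admissible path satisfies $A\le M\Theta/2$, and every finite admissible path satisfies $A\le M(\Theta+2\pi)/2$. Moreover,*

$$\ell(\alpha)=\frac{\pi M}{\cos\alpha}. \tag{3}$$

The factor $1/\cos\alpha$ is gained by zigzagging. In a rectangle, averaging the theorem over time gives $\langle|\dot{\mathbf r}|\rangle\le\ell\,\langle|\dot\phi|\rangle/2\pi$, and hence

$$v_{rel}\ge\frac{L_x}{\ell(\alpha)}\cdot\frac{\langle|\dot{\mathbf r}|\rangle}{v}. \tag{4}$$

The constant in (4) is optimal. It is approached by repeating the paths from the proof, with turns at constant angular speed and runs of negligible duration.

The competition between the two routes is described by

**Theorem 2** *Every convex room has a critical slack $\alpha_0\in(0,\pi/2]$ such that, for $\alpha<\pi/2$, we have $\ell(\alpha)=P/\cos\alpha$ if and only if $\alpha\le\alpha_0$. The value $\alpha_0=\pi/2$ occurs exactly for rooms of constant width. In every convex room, $\ell(\alpha)\sim\pi d/\beta$ as $\alpha\to\pi/2$.*

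### 4.2 The order of a head-direction code*

The bound (4) is weak if the animal travels in short bursts, since $\langle|\dot{\mathbf r}|\rangle/v$ is then small. The next theorem says which kinds of movement a head-direction code requires. Let $\bar r=\langle|\mathbf r-\langle\mathbf r\rangle|\rangle$ and $\sigma^2=\frac12\langle|\mathbf r-\langle\mathbf r\rangle|^2\rangle$, so that $\bar r\le\sqrt2\,\sigma$.

**Theorem 3** *Suppose that a balanced movement in a bounded room yields a head-direction code of order $n$. Then*

$$n\,\omega\sigma\le v,\qquad (n-1)\,\omega\sigma\le v_\perp,\qquad |F|\le\frac2\pi\,\bar r\,\omega . \tag{5}$$

*Consequently,*

$$n\,|\chi|\le\frac2\pi\qquad\text{and}\qquad (n-1)\,|F|\le\frac{2\sqrt2}{\pi}\,v_\perp . \tag{6}$$

*The first two inequalities in (5) remain true if all averages, including those in the hypotheses, are weighted by a nonnegative learning rate.*

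The size and shape of the room do not appear in (6). A larger room lets the head turn more slowly, but it also makes position a slower feature.

The sideways speed enters through the feature $\mathbf r\cdot\mathbf e^\perp(\phi)$, the signed distance of the line of sight from the origin. This feature depends on position, yet it stays constant during a forward run of any speed. In particular, if $\alpha=0$ and $\omega\sigma>0$, no LRA that leaves the movement balanced can yield a code of order two.

## 5 Results

### 5.1 Open field and linear track

For a rectangle with sides $L_x\ge L_y$, let $\gamma=\arctan(L_y/L_x)$ be the angle between the diagonal and the long wall.

**Theorem 4** *In a rectangular room,*

$$\ell(\alpha)=\begin{cases}\dfrac{P}{\cos\alpha}&\text{for }0\le\alpha\le\gamma,\\[3mm] \dfrac{\pi\,(d\cos\alpha+L_y)}{(\pi/2-\alpha+\gamma)\cos\alpha}&\text{for }\gamma\le\alpha\le\pi/2-\gamma,\\[3mm] \dfrac{\pi d}{\pi/2-\alpha}&\text{for }\pi/2-\gamma\le\alpha<\pi/2.\end{cases} \tag{7}$$

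The three cases correspond to the lap, the figure eight formed by the two diagonals and the two short walls, and a shuttle along one diagonal. Table 1 evaluates (7) for the two environments of Franzius et al.

| Environment | Route changes at | α = 0° | 30° | 45° | 60° | 80° |
|---|---|---|---|---|---|---|
| Open field, 3:2 | 33.7°, 56.3° | 1 | 1.15 | 1.47 | 2.16 | 6.49 |
| Linear track, 10:1 | 5.7°, 84.3° | 1 | 1.40 | 1.85 | 2.76 | 8.23 |

Table 1: The greatest distance per full turn, in units of the perimeter.

### 5.2 Head-direction cells without learning rate adaptation

For homogeneous statistics in a rectangle, the solutions of the optimization problem are products of spatial cosines and harmonics of $\phi$ (Franzius et al., 2007, section 5.1.1). The slowest solution that depends on position has Δ-value $\pi^2v^2/L_x^2$, and the $k$-th harmonic has Δ-value $k^2\omega^2$. For $\omega>0$, a code of order $n$ therefore arises exactly when $v_{rel}\le1/(2n)$. Here $\bar r$ is the mean distance from the center of the rectangle.

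**Theorem 5** *In a rectangular room, every homogeneous movement satisfies*

$$v_{rel}\ge\frac{L_x}{2\sqrt2\,\bar r}\,\chi . \tag{8}$$

*Let $\pi/4<\alpha\le\pi/2$. Then admissible homogeneous movements exist for all $v,\omega>0$. They can be chosen so that the ratio of the two sides of (8) tends to one as $v_{rel}\to0$. Hence the supremum of $\chi$ over admissible homogeneous movements that yield a code of order $n$ is*

$$(1-o(1))\,\frac{\sqrt2\,\bar r}{n\,L_x}\qquad(n\to\infty). \tag{9}$$

Restricting the head therefore does not by itself bound $v_{rel}$ from below. Under homogeneous statistics the bound is set by the correlation $\chi$. The constant $\sqrt2\,\bar r/L_x$ is about 0.456 in the 3:2 open field and 0.541 in a square. Thus the general constant $2/\pi\approx0.637$ in (6) cannot be lowered below 0.54.

## 6 Discussion

Exact head-direction codes of every order are compatible with restricted head movement, but they require unusual behavior. For a balanced movement, a code of order four needs $\chi<0.16$ and a root mean square sideways speed more than 3.3 times the mean forward speed. For comparison, suppose that the velocity is an isotropic Gaussian and that the head deviates from it by an independent uniform angle within ±90°. Then $\chi=1/\sqrt\pi$, and (6) permits only order one.

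The extremal paths show what the movement constraint allows, and they are not models of a rat. They use fine zigzags or abrupt dashes, and we impose no upper limit on speed or acceleration. Theorem 3 concerns exact harmonics in an unrestricted function space. It does not exclude approximate head-direction cells, or cells learned by a network that cannot represent the competing features.

### Related work

For $\alpha=0$, Theorems 1 and 2 say that a closed curve in a convex region has mean absolute curvature at least that of the boundary. This is Tabachnikov's DNA inequality (Tabachnikov, 1999). It goes back to Fáry (1950) for the disk and was proved in general by Lagarias and Richardson (1997) and by Nazarov and Petrov (2005). Larson (2008) studied nonconvex regions. These works measure the rotation of the tangent. We know of no earlier determination of the constant for a heading that may deviate from the tangent, where the boundary need no longer be optimal.

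Nazarov and Petrov improve a polygon step by step, and a crossed quadrilateral appears in their proof as a competitor to the boundary. Our proof treats each head direction separately. It starts from the integration by parts that Chakerian (1964) used for the disk. Its pairing of maxima and minima is rainflow counting, known from the analysis of metal fatigue (Matsuishi and Endo, 1968; Rychlik, 1987).

The theory of unrestricted SFA (Franzius et al., 2007; Sprekeler and Wiskott, 2008; Richthofer and Wiskott, 2020) derives optimal features from given statistics. Theorems 3 and 5 address which statistics a confined animal can produce. The first step in the proof of Theorem 3 is the standard computation for eigenfunctions whose squares sum to a constant. The construction for Theorem 5 modifies the random waypoint model, whose spatial density was analyzed by Hyytiä et al. (2006).

### Future perspectives

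We have not determined $\ell(\alpha)$ for nonconvex environments such as radial mazes. A version of Theorem 3 for approximate codes would allow a direct comparison with recordings, since $\chi$, $F$, and $v_\perp$ can be measured from tracking data.

### Conclusion

In a convex room, a lap or a figure eight gives the most travel per turn of the head. For balanced movements without LRA, the order of an exact head-direction code is at most $2/(\pi|\chi|)$, and this dependence on $\chi$ is optimal up to the constant. This gives a quantitative reason for adding a mechanism such as LRA to the model.

## 7 Appendix: Proofs of Theorems*

### Notation

Let $D=\Omega-\Omega$ be the set of displacements within the room. It is convex and centrally symmetric, and its boundary point in direction $\theta$ is $\mathbf z(\theta)=\rho(\theta)\mathbf e(\theta)$. Its support function $w(u)=\max_{\mathbf z\in D}\mathbf z\cdot\mathbf e(u)$ is the width of the room. By Cauchy's formula, the perimeter of a convex set is the integral of its support function over $[0,2\pi]$. Hence $\int_0^\pi w=P$, and $\partial D$ has length $2P$.

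By convexity, $\theta\mapsto\mathbf z(\theta)\cdot\mathbf e(u)$ is *unimodal* on $|\theta-u|\le\pi/2$. It is nondecreasing up to a maximizer $\theta^*(u)$ and nonincreasing afterwards, and $\theta^*$ is nondecreasing in $u$.

Let $W_{[p,q]}(u)$ be the maximum of $\mathbf z(\theta)\cdot\mathbf e(u)$ over $\theta\in[p,q]$ with $|\theta-u|\le\pi/2$, or zero if there is no such $\theta$. Define $W_{\le q}$ and $W_{\ge p}$ in the same way. The integrand in (1) equals $W_{[\theta_1,\theta_2]}(u)$.

For all $\theta_1\le\theta_2$ we define

$$\tilde I(\theta_1,\theta_2)=E_-(\theta_1)+\int_{\theta_1}^{\theta_2}w(u)\,du+E_+(\theta_2), \tag{10}$$

where

$$E_-(\theta)=\int_{\theta-\beta}^{\theta}W_{\ge\theta}(u)\,du,\qquad E_+(\theta)=\int_\theta^{\theta+\beta}W_{\le\theta}(u)\,du .$$

We have $\tilde I\ge I$ wherever $I$ is defined, and $\rho(\theta)\sin\beta\le E_\pm(\theta)\le d\sin\beta$. Taking $\theta_1=\theta_2$ along a diameter in (2) gives

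$$M\ge d\,\frac{\sin\beta}{\beta}\ge d\cos\beta . \tag{11}$$

### Proof of Theorem 1

**Step 1: Replacing $I$ by $\tilde I$ does not increase $M$.** We show that

$$G(\theta_1,\theta_2):=\tilde I(\theta_1,\theta_2)-M(\theta_2-\theta_1+2\beta)\le0\quad\text{for all }\theta_1\le\theta_2. \tag{12}$$

The function $G$ is continuous and is unchanged when $\pi$ is added to both arguments. Adding $\pi$ to $\theta_2$ alone changes it by $P-\pi M\le0$. So $G$ attains its maximum. Choose a maximizer with least $\theta_2-\theta_1$. This difference is at most $\pi$. Suppose that the maximum is positive.

We use the following observation. If $\mathbf z(\theta)\cdot\mathbf e(\theta_0)\le\rho(\theta_0)$, and $\theta$ and $u$ lie on opposite sides of $\theta_0$ and within $\pi/2$ of it, then

$$\mathbf z(\theta)\cdot\mathbf e(u)\le\rho(\theta_0)\cos(u-\theta_0). \tag{13}$$

This follows by expanding $\mathbf e(u)$ in the basis $\mathbf e(\theta_0),\mathbf e^\perp(\theta_0)$, since the second term is nonpositive.

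Call $\theta_1$ *loose* if $W_{\le\theta_1}(\theta_1)>\rho(\theta_1)$, and call $\theta_2$ loose if $W_{\ge\theta_2}(\theta_2)>\rho(\theta_2)$. Let $H(u)$ be the integrand of (10), defined on $[\theta_1-\beta,\theta_2+\beta]$.

Angles $\theta<\theta_1$ enter $H(u)$ only for $u\ge\theta_1$. They contribute at most $w(\theta_1)$, because $\cos(u-\theta)\le\cos(\theta_1-\theta)$. If $\theta_1$ is not loose, (13) shows that they contribute no more than $\theta_1$ itself. The same holds at the other end. Thus

$$H(u)\le\max\bigl(\{W_{[\theta_1,\theta_2]}(u)\}\cup\{w(\theta_i):\theta_i\text{ loose}\}\bigr). \tag{14}$$

If neither end were loose, we would have $\tilde I=I$ and $G\le0$. By reflection we may assume that $\theta_1$ is loose.

Put $\rho_1=\rho(\theta_1)$. By unimodality, $\mathbf z(\theta)\cdot\mathbf e(\theta_1)$ is at most $\rho_1$ on $[\theta_1,\theta_1+\pi/2]$ and at least $\rho_1$ just below $\theta_1$. The first fact and (13) give $E_-(\theta_1)=\rho_1\sin\beta$. The second gives $E_-(\theta)\ge\rho(\theta)\sin\beta\ge E_-(\theta_1)$ just below $\theta_1$. If $w(\theta_1)>M$, lowering $\theta_1$ slightly would therefore increase $G$. Hence $\rho_1<w(\theta_1)\le M$. Likewise $w(\theta_2)\le M$ if $\theta_2$ is loose.

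Since $G>0$, the function $H$ exceeds $M$ somewhere. By (14), $\rho$ exceeds $M$ somewhere in $[\theta_1,\theta_2]$. Let $\theta_3\in(\theta_1,\theta_2]$ be the first angle with $\rho(\theta_3)=M$, and put $k=W_{\ge\theta_3}$.

On $[\theta_1,\theta_3]$ we have $w\le\max(M,k)$, because angles below $\theta_1$ contribute at most $w(\theta_1)\le M$, and $\rho\le M$ on $[\theta_1,\theta_3]$. For $u\le\theta_3-\beta$ we have $k(u)\le d\cos\beta\le M$. Therefore

$$\int_{\theta_1}^{\theta_3}(w-M)\le\int_{\theta_3-\beta}^{\theta_3}\max(k-M,0).$$

Moreover, $\rho_1\cos x\le M\cos x\le\min(k(\theta_3-x),M)$ for $0\le x\le\beta$, so

$$E_-(\theta_1)\le\int_{\theta_3-\beta}^{\theta_3}\min(k,M).$$

The two right-hand sides add up to $E_-(\theta_3)$. Hence $G(\theta_3,\theta_2)\ge G(\theta_1,\theta_2)$, which contradicts the choice of the maximizer. This proves (12).

**Step 2: Reduction to stepwise paths.** A path is *stepwise* if it consists of finitely many straight runs with fixed head and monotone turns on the spot.

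Given a closed admissible path, divide time into intervals on which $\phi$ varies by at most $\varepsilon<\beta$. Replace each piece by a straight run followed by a turn, with the same endpoints. The new path stays in $\Omega$. It has slack $\alpha+\varepsilon$, because a cone of opening less than $\pi$ is convex. Its rotation is no larger, and its advance differs by at most $\varepsilon L$. Since $M$ is continuous in $\alpha$, it suffices to treat closed stepwise paths.

Reflecting the room does not change $M$, so we may assume that the net change of $\phi$ is nonnegative. Repeat the path $N$ times, and add a left turn through $\Theta+1$ at each end. The result has advance $NA$ and rotation $(N+2)\Theta+2$, and $\phi$ starts at its minimum and ends at its maximum. Letting $N\to\infty$, we see that it suffices to prove

$$A\le M\Theta/2+2d+P \tag{15}$$

for all stepwise admissible paths on which $\phi$ starts at its minimum and ends at its maximum.

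Place the origin in $\Omega$. Integration by parts gives

$$A=[\mathbf r\cdot\mathbf e(\phi)]-\int\mathbf r\cdot\mathbf e^\perp(\phi)\,d\phi\ \le\ 2d+\int_{\mathbb R}S(\psi)\,d\psi . \tag{16}$$

Here $S(\psi)$ is the sum of $\mathbf r\cdot\mathbf e^\perp(\psi)$ over the times at which $\phi$ crosses the level $\psi$ downwards, minus the same sum over the upward crossings. We ignore the finitely many levels at which a turn begins or ends.

**Step 3: Pairing the reversals of the head.** Cut the time axis into *strokes* on which $\phi$ alternately rises and falls. The first and last strokes rise.

While there is more than one stroke, choose an inner stroke of least amplitude among the inner strokes. Both neighbors have at least this amplitude. For the first and last strokes, this holds because they start at the minimum and end at the maximum, respectively. Record the range $[a,b]$ of the chosen stroke, and merge it with both neighbors.

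After each merger the strokes still alternate, and on each stroke $\phi$ lies between its two end values. The sum of the amplitudes drops by $2(b-a)$. If $R$ is the amplitude of the final stroke, then

$$\Theta=R+2\sum(b-a), \tag{17}$$

where the sum runs over the recorded ranges.

**Step 4: Pairing the crossings of one level.** Fix $\psi$ and mark all its crossing times. A *gap* is the time interval between consecutive marks. Its *height* is the largest value of $|\phi-\psi|$ at the current stroke endpoints inside it. As the mergers proceed, we remove marks so as to maintain two properties.

- (i) Each stroke whose range contains $\psi$ has exactly one mark, which is a crossing in the direction of the stroke. Other strokes have none.
- (ii) If a gap has height less than $\beta$, then $|\phi-\psi|<\beta$ throughout the gap.

Both hold initially. Consider a merger with successive end values $a',b,a,b'$, where $a'\le a<b\le b'$. The opposite pattern is symmetric.

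If $\psi\notin(a,b)$, we keep all marks. The three strokes have at most one mark between them. The two deleted endpoints are not separated by a mark from the endpoint $b'$ if $\psi<a$, or from the endpoint $a'$ if $\psi>b$. That endpoint is at least as far from $\psi$, so no height changes.

If $\psi\in(a,b)$, there are three marks $t_1<t_2<t_3$. They bound two gaps of heights $b-\psi$ and $\psi-a$. We remove both ends of the gap of smaller height, which preserves (i).

Suppose that these ends are $t_1$ and $t_2$. The gap ending at $t_1$, if there is one, now extends to $t_3$ and keeps its height. This height is at least $\psi-a'\ge\psi-a\ge b-\psi$. If it is less than $\beta$, then (ii) applied to all three gaps that have been joined, so (ii) is preserved. Removing $t_2$ and $t_3$ is symmetric.

**Step 5: The contribution of a removed pair.** Put $u=\psi+\pi/2$. A removed pair contributes $\mathbf z\cdot\mathbf e(u)$ to $S(\psi)$. Here $\mathbf z\in D$ is the displacement across the gap if the gap contains the maximum $b$, and minus that displacement if it contains the minimum $a$. The contribution is always at most $w(u)$.

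Suppose that the gap contains $b$ and that $b-\psi<\beta$. By (ii) and Step 3, $\psi-\beta<\phi\le b$ throughout the gap. All velocities then have directions in $(\psi-\pi/2,\ b+\alpha]$. This cone has opening less than $\pi$, so it also contains $\mathbf z$. The contribution is therefore at most $W_{\le b+\alpha}(u)$. In the same way, if the gap contains $a$ and $\psi-a<\beta$, the contribution is at most $W_{\ge a-\alpha+\pi}(u)$.

We now integrate the contributions of one merger over $\psi\in(a,b)$.

If $b-a\ge2\beta$, put $\theta_1=a-\alpha+\pi$ and $\theta_2=b+\alpha$. Then $\theta_1\le\theta_2$, and $u$ ranges over $(\theta_1-\beta,\theta_2+\beta)$. The bounds just obtained are the three integrands of (10). By (12), the integral is at most $M(b-a)$.

If $b-a<2\beta$, the removed gap has height $x=\min(b-\psi,\psi-a)<\beta$, and it contributes at most $d\cos(\beta-x)$. This bound increases with $x$. Its mean over $[0,(b-a)/2]$ is thus at most its mean over $[0,\beta]$, which is $d\sin\beta/\beta\le M$. Again the integral is at most $M(b-a)$.

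After all mergers, one upward mark remains at each level in an interval of length $R$. It contributes $\mathbf r\cdot\mathbf e(\psi-\pi/2)$, which is at most the support function of $\Omega$ in that direction. This function is nonnegative, so Cauchy's formula bounds the integral by $PR/2\pi+P\le MR/2+P$. Together with (16) and (17), this proves (15), and hence the bound for closed paths.

Any finite path can be closed by turning towards its starting point, running there, and turning to its initial direction. This adds at most $2\pi$ to $\Theta$ and does not decrease $A$. The bound for general paths follows.

**Step 6: Sharpness.** First let $\Omega$ be a polygon. The lap has $A=P$ and $\Theta=2\pi$.

For the figure eight, recall that the edge of $D$ with outer normal $\mathbf e(u)$ is the difference of the faces of $\Omega$ with outer normals $\pm\mathbf e(u)$. By traversing these faces one after the other, we can write $\mathbf z(\theta)=\mathbf q(\theta)-\mathbf p(\theta)$ with continuous $\mathbf p,\mathbf q\in\Omega$. While $\mathbf z$ runs counterclockwise along that edge, $\mathbf q$ moves only in direction $\mathbf e^\perp(u)$, and $\mathbf p$ moves only in the opposite direction.

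Let $\theta(u)$ be the point of $[\theta_1,\theta_2]$ nearest to $\theta^*(u)$. By unimodality it attains the maximum in (1). It is a nondecreasing step function, and a jump at $u$ moves $\mathbf z$ along the edge with normal $\mathbf e(u)$. With head direction $\phi=u-\pi/2$, the animal does the following.

1. It raises $u$ from $\theta_1-\beta$ to $\theta_2+\beta$ while staying at $\mathbf p(\theta(u))$. Each jump is a run straight ahead.
2. It runs from $\mathbf p$ to $\mathbf q$. The direction $\theta(\theta_2+\beta)$ lies in $[\phi,\phi+\alpha]$.
3. It lowers $u$ to $\theta_1-\beta$ while staying at $\mathbf q(\theta(u))$. Each jump is again a run straight ahead.
4. It runs from $\mathbf q$ to $\mathbf p$. The direction $\theta(\theta_1-\beta)-\pi$ lies in $[\phi-\alpha,\phi]$.

This path is closed and admissible, with $\Theta=2(\theta_2-\theta_1+2\beta)$. The identity in (16) gives $A=\int(\mathbf q-\mathbf p)\cdot\mathbf e(u)\,du=I(\theta_1,\theta_2)$. So $2A/\Theta=M$ is attained in every polygon.

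For a general room, put the origin in its interior and choose a convex polygon inside the interior that contains $(1-\varepsilon)\Omega$. The constant (2) of this polygon is at least $(1-\varepsilon)M$. Replace each run of its optimal path by a fine zigzag in the directions $\phi\pm\alpha$. The path stays in $\Omega$, keeps $A$ and $\Theta$, and has $L=A/\cos\alpha$. Letting $\varepsilon\to0$ proves (3). ∎

### Proof of Theorem 2

We have shown that $M=\sup 2A/\Theta$ over closed admissible paths. Hence $M$ is nondecreasing in $\alpha$, and by (2) it is continuous. Since $d\sin\beta/\beta\le M\le d$, it tends to $d$ as $\alpha\to\pi/2$. This gives the asymptotic formula. The mean width $P/\pi$ equals the largest width $d$ exactly when the width is constant.

It remains to show that $\alpha_0>0$. By compactness and continuity, it suffices to show that every quotient in (2) is strictly less than $P/\pi$ at $\alpha=0$.

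Put $\delta=\theta_2-\theta_1$ and $\rho_i=\rho(\theta_i)$. Let $\Lambda$ be the length of $\partial D$ between these angles. Cauchy's formula for the corresponding sector of $D$ gives $I=\rho_1+\rho_2+\Lambda$. The boundary arc from $\mathbf z(\theta_2)$ to $-\mathbf z(\theta_1)$ has length $P-\Lambda$, so

$$P-\Lambda\ge|\mathbf z(\theta_1)+\mathbf z(\theta_2)|\ge(\rho_1+\rho_2)\cos(\delta/2)\ge(\rho_1+\rho_2)(1-\delta/\pi).$$

Thus $I\le P+(\rho_1+\rho_2)\delta/\pi$. Since $\rho_1+\rho_2\le2d<P$, we obtain $I<P(\pi+\delta)/\pi$ for $\delta>0$. For $\delta=0$ we have $I=2\rho_1<P$ directly. ∎

### Proof of Theorem 3

Shift the origin so that $\langle\mathbf r\rangle=0$. Rotate the coordinates so that the first two features are $\sqrt2\,c$ and $\sqrt2\,s$, where $c=\cos\phi$ and $s=\sin\phi$. Call their Δ-values $\Delta_1$ and $\Delta_2$. For all smooth $f$,

$$\langle\dot c\dot f\rangle=\Delta_1\langle cf\rangle,\qquad\langle\dot s\dot f\rangle=\Delta_2\langle sf\rangle . \tag{18}$$

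Indeed, these are the first-order conditions for $f$ orthogonal to the constants and the preceding features. They are trivial for constant $f$. The second holds for $f=c$ because the first holds for $f=s$.

Apply the first identity to $fc$ and the second to $fs$, and add. Since $c\dot c+s\dot s=0$ and $\dot c^2+\dot s^2=\dot\phi^2$, we get

$$\langle f\dot\phi^2\rangle=\langle f\,(\Delta_1c^2+\Delta_2s^2)\rangle .$$

For $f=2s^2$ this reads $\Delta_1=\Delta_1/4+3\Delta_2/4$. Hence $\Delta_1=\Delta_2=\omega^2$, and

$$\langle f\dot\phi^2\rangle=\omega^2\langle f\rangle . \tag{19}$$

By uniform approximation, (19) holds for all continuous $f$. In particular, the $n$-th harmonic has Δ-value $n^2\omega^2$.

A smooth function $f$ that is orthogonal to all functions of $\phi$ competes, after normalization, with feature number $2n$. It therefore satisfies

$$\langle\dot f^2\rangle\ge n^2\omega^2\langle f^2\rangle . \tag{20}$$

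Because the movement is balanced, (20) applies to both coordinates of $\mathbf r$. Adding the two inequalities gives $v\ge n\omega\sigma$.

It also applies to $y=\mathbf r\cdot\mathbf e^\perp(\phi)$, for which $\langle y^2\rangle=\sigma^2$ and

$$\dot y=\dot{\mathbf r}\cdot\mathbf e^\perp(\phi)-\dot\phi\;\mathbf r\cdot\mathbf e(\phi).$$

By (19), the last term has root mean square $\omega\sigma$. The triangle inequality and (20) give $n\omega\sigma\le v_\perp+\omega\sigma$. So far we have used only the chain rule and the linearity and positivity of the average, so the argument also covers weighted averages.

For the unweighted average, the derivative of the bounded function $\mathbf r\cdot\mathbf e(\phi)$ has mean zero. Thus $F=-\langle\dot\phi\,y\rangle$. By the Cauchy–Schwarz inequality, (19), and balance,

$$|F|\le\langle\dot\phi^2|y|\rangle^{1/2}\langle|y|\rangle^{1/2}=\omega\langle|y|\rangle=\frac2\pi\,\bar r\,\omega . \tag{21}$$

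This completes (5). Finally, (6) follows from $\bar r\le\sqrt2\,\sigma$ and $F=\sqrt2\,v\chi$. ∎

### Proof of Theorem 4

Put $\gamma'=\pi/2-\gamma$. The set $D$ is a rectangle whose corners lie at distance $d$ from the origin. Consecutive corner directions differ by $2\tau$, where $\tau$ is alternately $\gamma$ and $\gamma'$. We claim that $M$ equals

$$m=d\max\left\{\frac{\sin\beta}{\beta},\ \frac{\sin\beta+\sin\gamma}{\beta+\gamma},\ \frac{\sin\gamma'+\sin\gamma}{\gamma'+\gamma}\right\}, \tag{22}$$

where the last term gives $P/\pi$. Let $G_m$ be the function in (12) with $m$ in place of $M$.

If $\theta_1$ and $\theta_2$ are corner directions, then $\tilde I=2d\sin\beta+\sum2d\sin\tau$, with one term for each side between them. So (12) gives $M\ge m$. For such a pair,

$$G_m/2=(d\sin\beta-m\beta)+\sum(d\sin\tau-m\tau).$$

Two consecutive terms of the sum have a nonpositive total. A term with $\tau=\gamma'$ is itself nonpositive, because $\sin x/x$ is decreasing and $\gamma'\ge\gamma$. The sum is therefore at most $\max(0,d\sin\gamma-m\gamma)$, and $G_m\le0$ by (22). If instead $\theta_1=\theta_2$, then $\tilde I\le2d\sin\beta$, and again $G_m\le0$.

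We reduce all other pairs to these two cases. Measure $\theta_2$ by its offset $x\in[0,2\tau]$ from the preceding corner. Up to a constant, $G_m$ depends on $x$ as

$$g(x)=\int_0^xw+E_+(x)-mx .$$

We show that $g$ is first nonincreasing and then convex. There are three ranges, of which the first may be empty.

For $x\le\tau-\beta$, we have $g=d\sin(x+\beta)-mx$. Thus $g'\le d\cos\beta-m\le0$.

For $\max(0,\tau-\beta)<x<\tau$, put $y=\tau-x$. Since $\rho=d\cos\tau/\cos y$,

$$g=d\sin\tau+d\cos\tau\,\frac{\sin\beta-\sin y}{\cos y}-mx,\qquad g'+m=d\cos\tau\,\frac{1-\sin y\sin\beta}{\cos^2y}.$$

Suppose that $y\ge\beta/2$. We have $\cos\tau\le\cos y$, and $(1-\sin y\sin\beta)/\cos y$ decreases on $[0,\beta)$. With $c=\cos(\beta/2)\ge1/\sqrt2$, this gives

$$(g'+m)/d\le1/c-2(1-c^2)\le c^2\le\sin\beta/\beta .$$

The middle inequality is equivalent to $(1-c)(c^2+c-1)\ge0$, and the last to $\tan(\beta/2)\ge\beta/2$. So $g'\le0$. Suppose instead that $y\le\beta/2$. The sign of $g''$ is that of $\sin\beta-2\sin y/(1+\sin^2y)$, which is nonnegative because $\sin y\le\tan(\beta/2)\le1$.

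For $x\ge\tau$, we have $E_+=\rho\sin\beta$. Here $\rho=d\cos\tau/\cos(x-\tau)$ is convex and $w=d\cos(2\tau-x)$ is increasing, so $g$ is convex. Both one-sided derivatives at $x=\tau$ equal $d\cos\tau-m$.

Thus $g$ attains its maximum on any subinterval at an endpoint. Without decreasing $G_m$, we can move $\theta_2$ to a corner or to $\theta_1$. By reflection, we can then move $\theta_1$ to a corner or to $\theta_2$. Hence $G_m\le0$ everywhere, and $M=m$.

The first term in (22) is the largest for $\beta\le\gamma$. For $\beta\ge\gamma$, the second term is at least the first, hence at least $\cos\beta$, and so it decreases in $\beta$. It equals the third term at $\beta=\gamma'$. Substituting into (3) gives (7). ∎

### Proof of Theorem 5

A homogeneous movement is balanced and satisfies (19). Hence (21) holds, and this gives (8).

For the construction, center the room at the origin. All densities below are relative to uniform probability distributions.

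**Waypoints.** Divide the room into an $N\times N$ grid of congruent cells, and fix $0<\eta<1/2$. Let $\mathbf r_0$ be uniform. With probability $1-\eta$, choose $\mathbf r_{k+1}$ uniformly in the cell containing $-\mathbf r_k$. Otherwise choose it uniformly in the room. The transition density is symmetric and is bounded above and away from zero. The chain is therefore stationary and ergodic, with uniform marginals.

The animal runs straight from each waypoint to the next. During a run its head is fixed at an offset $\xi$ from the direction of travel. The offsets are independent and equal $0,\alpha,-\alpha$ with probabilities $1-2\eta,\eta,\eta$. At each waypoint the animal turns on the spot. The path is admissible. An *episode* consists of a turn and the following run.

**Runs.** The expected distance run per episode with offset $\xi$ has a density $\lambda_\xi(\mathbf s)$ on configuration space. To see this, describe a point on a run by its position $\mathbf r$, the direction $\theta$ of the run, and its distances $a_1,a_2$ from the two waypoints. If $dl$ is arc length, then

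$$d\mathbf r_k\,d\mathbf r_{k+1}\,dl=(a_1+a_2)\,da_1\,da_2\,d\mathbf r\,d\theta .$$

This also shows that $\lambda_\xi$ is bounded, and that it is bounded away from zero when $\mathbf r$ lies in a compact subset of the interior.

Put $c_0=1-\cot^2\alpha>0$ and $c_{\pm\alpha}=1/(2\sin^2\alpha)$. Then $\sum_\xi c_\xi\,\mathbf e(\phi-\xi)\mathbf e(\phi-\xi)^T$ is the identity matrix. For a constant $\kappa>0$, let the running speed be $\kappa c_\xi/\lambda_\xi(\mathbf s)$. Almost surely it is bounded on each run.

Per episode, the expectation of $\dot{\mathbf r}\dot{\mathbf r}^Tdt$ then has density $\kappa$ times the identity. The expected running time has density

$$\nu(\mathbf s)=\sum_\xi\frac{\lambda_\xi(\mathbf s)^2}{\kappa c_\xi}\le\frac C\kappa,$$

where $C$ depends only on the room, $\alpha$, $N$, and $\eta$.

**Turns.** At a waypoint, a fair coin decides whether the animal turns left or right to reach its next head direction. It turns at a constant angular speed $\omega_0$. Whatever the old and new directions are, every other direction is passed with probability $1/2$. The expected rotation per episode therefore has constant density $\pi$. The turning time has density $\pi/\omega_0$, and $\dot\phi^2dt$ has density $\pi\omega_0$.

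**Rests.** For each turn, draw an independent uniform direction $\phi^*$. If the head passes $\phi^*$, the animal rests there for the time $2\,(C/\kappa-\nu(\mathbf r_k,\phi^*))$. The expected resting time has density $C/\kappa-\nu$.

**Statistics.** The total expected time per episode has the constant density $T=\pi/\omega_0+C/\kappa$. By the ergodic theorem, time averages almost surely equal the expected integrals per episode divided by $T$. The configuration is thus uniform. The animal never runs and turns at once, so the mixed second moments of $\dot{\mathbf r}$ and $\dot\phi$ vanish. The movement is homogeneous with $v^2=\kappa/T$ and $\omega^2=\pi\omega_0/T$.

Any prescribed $v,\omega>0$ are obtained by choosing

$$T=\sqrt{\pi^2/\omega^2+C/v^2},\qquad\kappa=v^2T,\qquad\omega_0=\omega^2T/\pi .$$

Let $\bar A$ be the expected advance per episode. Then

$$F=\frac{\bar A}{T}=\frac{\bar A\,\omega}{\pi}\left(1+\frac{C\omega^2}{\pi^2v^2}\right)^{-1/2}.$$

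As $N\to\infty$ and $\eta\to0$, we have $\bar A\to2\bar r$. For fixed $N$ and $\eta$, the last factor tends to one as $v_{rel}\to0$. Letting $N$ grow and $\eta$ shrink sufficiently slowly makes (21), and hence (8), asymptotically an equality. A code of order $n$ arises exactly when $v_{rel}\le1/(2n)$, so (9) follows. ∎
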